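# Error Quantiles after a Nonparametric First Step: Optimal Rates and Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the error quantile function of a nonparametric regression on a fixed interval of interior quantile levels. The regression function is $s$-Hölder in $d$ covariates, whose density is bounded above and below. The error is independent of the covariates and has mean zero and six moments. Its density is $\beta$-Hölder, $\beta\ge1$, and bounded below at the quantiles of interest.

We show that root-$n$ estimation is possible if and only if $s\min\{\beta,2\}\ge d/2$. More generally, the minimax rate is
$$n^{-1/2}+n^{-4s/(4s+d)}+n^{-(\beta+1)s/(2s+d)},$$
up to a logarithmic factor in the last term. When $1<s<d/4$, our upper bound requires uniformly distributed covariates. Quantiles of cross-fitted residuals miss the root-$n$ rate whenever $s<d/2$, whatever the learner. A simple correction admits a strong Gaussian approximation whenever $s\min\{\beta,2\}>d/2$.

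This determines, apart from the boundary case, when the Gaussian approximation that underlies inference in quantile mixture models is available after a first step. We also show that correctly specified finite mixtures of heavy-tailed extreme value quantiles, with known shapes and finite variance, escape the threshold. For their weights, any polynomial learning rate in a sufficiently high $L^q$ norm is enough.

**Keywords:** residual quantile process; strong approximation; cross-fitting; minimax rates; quantile mixtures.

## 1 Introduction

Suppose that we observe $n$ independent copies of $(X,Y)$, where
$$Y=m(X)+\varepsilon,\qquad X\in[0,1]^d,\tag{1}$$
$m$ is unknown, and $\varepsilon$ has mean zero and is independent of $X$. Let $F$, $f$ and $Q$ be the distribution function, density and quantile function of $\varepsilon$. Our target is $Q$, which governs prediction intervals and conditional value at risk.

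Alvarez and Orestes (2023) develop inference for mixtures of quantile functions from one high-level input: an estimator $\hat Q_n$ such that $\sqrt n(\hat Q_n-Q)$ is close to a Gaussian process. They propose modelling the errors of a prediction algorithm as an extreme value mixture, but point out that this input is generally missing for first-step residuals. They conjecture that sample splitting and debiasing can extend the approximation of Csörgő and Révész (1978) to such settings. We determine when this can be done for the error in (1), and what can be achieved when it cannot.

Let $m$ be $s$-Hölder and $f$ be $\beta$-Hölder, with $\beta\ge1$. Under the design and moment conditions of Section 2, and for interior quantile levels, we obtain four results.

1. Root-$n$ estimation is possible exactly when $s\min\{\beta,2\}\ge d/2$. We also find the minimax exponent below this threshold, assuming a uniform design if $1<s<d/4$.
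2. Cross-fitting alone fails when $s<d/2$, even with Gaussian errors and the best possible learner.
3. A combination of three shifted copies of the residual distribution function admits a strong approximation everywhere strictly above the threshold. If $\beta\ge2$ and $s>d/4$, the learner needs an $L^4$ error of $o(n^{-1/6})$, in place of the usual $o(n^{-1/4})$.
4. If $Q$ is exactly a finite mixture of Fréchet quantiles with known shapes and finite variance, its weights admit root-$n$ inference under arbitrarily slow polynomial learning rates in a sufficiently high $L^q$ norm.

Earlier work gives sufficient conditions for root-$n$ behaviour of the residual empirical process (Akritas and Van Keilegom, 2001; Müller et al., 2009; Neumeyer and Van Keilegom, 2010). Müller et al., for instance, take $s>3d/2$. With cross-fitting (Chernozhukov et al., 2018), a standard expansion lowers this to $s>d/2$. Mammen (1996) exhibits the bias of residual processes in high-dimensional linear models. We know of no earlier necessary and sufficient condition, or minimax exponent, for the error distribution in (1). Inference on the performance of the fitted model itself (e.g. Fava, 2026) concerns a different target.

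The rate $n^{-4s/(4s+d)}$ and the threshold $d/4$ are familiar from quadratic functionals and variance estimation (Bickel and Ritov, 1988; Robins et al., 2008; Shen et al., 2020). Our contribution is to show that the whole distribution faces exactly one further obstruction. Our correction adapts small-noise corrections from the measurement error literature (Chesher, 1991; Stefanski and Bay, 1996; Jochmans and Weidner, 2024).

The main difficulty is the lower bound for the new term. Moment matching usually works with independent blocks (Lepski et al., 1999; Bourarach et al., 2026). Here, a prior built from disjoint bumps would reveal $m$, and hence the errors, near the edges of the bumps. We instead overlay many shifted grids, in the spirit of Hochbaum and Maass (1985). We then control the resulting dependent likelihood with a zero-free region, following the interpolation method of Barvinok (2016).

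**Overview.** Section 2 states the minimax theorem. Section 3 defines the estimator, and Section 4 gives its distributional approximation. Section 5 treats quantile mixtures, and Section 6 concludes. The Appendices contain the proofs.

## 2 The model and its minimax rate

**Definition 1.** For $a>0$, $\|g\|_{C^a}$ is the sum of the suprema of the derivatives of $g$ of order less than $a$ and the Hölder constants, with exponent $a-\lceil a\rceil+1$, of its derivatives of order $\lceil a\rceil-1$.

Fix compact intervals $I$ and $I_+$ in $(0,1)$, with $I$ of positive length and contained in the interior of $I_+$.

**Definition 2.** For $s>0$ and $\beta\ge1$, $\mathcal P$ is the set of laws satisfying (1) such that:

1. $X$ has a density on $[0,1]^d$ with values in $[1/C_0,C_0]$;
2. $\|m\|_{C^s}\le C_0$;
3. $\mathbb E\varepsilon^6\le C_0$, $\|f\|_{C^\beta}\le C_0$, and $f(Q(u))\ge1/C_0$ for $u\in I_+$.

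We write $\mathcal P_U$ for the subset in which $X$ is uniform.

The constant $C_0>1$ is large enough for the standard normal to satisfy item 3 with strict inequalities. The normal density and distribution function are $\phi$ and $\Phi$. Constants $c,C$ may depend on $d,s,\beta,C_0,I,I_+$. Except in Proposition 3, $O_{\mathbb P}$ statements are uniform over the class considered. We abbreviate
$$\delta_n^*=n^{-s/(2s+d)},\qquad \rho_n=n^{-4s/(4s+d)}.$$

**Theorem 1.** *Let $d\ge1$, $s>0$ and $\beta\ge1$.*

*(a) There is an estimator such that*
$$\sup_{u\in I}|\hat Q_n(u)-Q(u)|=O_{\mathbb P}\big(n^{-1/2}+\rho_n+(\delta_n^*)^{\beta+1}\big).$$
*This holds over $\mathcal P$ if $s\le1$ or $s\ge d/4$, and over $\mathcal P_U$ if $1<s<d/4$.*

*(b) There are $c,C>0$ such that every sequence of estimators $\tilde Q_n$ satisfies*
$$\liminf_{n\to\infty}\sup_{\mathcal P_U}\mathbb P\Big[\|\tilde Q_n-Q\|_{L^2(I)}\ge c\Big(n^{-1/2}+\rho_n+\frac{(\delta_n^*)^{\beta+1}}{(\log n)^{C}}\Big)\Big]\ge\frac14 .$$

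*Proof.* See Appendix A.3 for (a) and Appendices B.1–B.3 for (b). □

**Corollary 1.** *The rate $n^{-1/2}$ is attainable uniformly over $\mathcal P$, in $L^2(I)$ or in the supremum norm on $I$, if and only if $s\min\{\beta,2\}\ge d/2$.*

*Proof.* We have $\rho_n\le n^{-1/2}$ exactly when $s\ge d/4$, and $(\delta_n^*)^{\beta+1}\le n^{-1/2}$ exactly when $\beta s\ge d/2$. If either inequality fails, it fails by a power of $n$. □

The second term in Theorem 1 arises because rapid fluctuations of $m$ can pass for noise. The third arises because uncertainty about $m$ hides the phase of any oscillation of $f$ whose wavelength is somewhat below $\delta_n^*$.

**Example 1.** Let $d=10$ and $s=3$. With a Lipschitz error density, the minimax rate is $n^{-3/8}$ up to logarithms. Root-$n$ estimation becomes possible exactly at $\beta=5/3$.

## 3 Proposed estimator

Take $n$ even and split the sample into two equal folds. For fold $k$, let $\hat m_k$ be trained on the other fold, and put $\Delta_k=m-\hat m_k$. The residuals in fold $k$ are
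$$e_i=Y_i-\hat m_k(X_i)=\varepsilon_i+\Delta_k(X_i).$$
Their empirical quantiles cannot be used as they stand.

**Proposition 1.** *Let $s<d/2$, let $X$ be uniform and let $\varepsilon$ be standard normal. For any learner, the empirical quantile function $Q_n^{\rm res}$ of the $n$ residuals satisfies*
$$\liminf_{n\to\infty}\sup_{\|m\|_{C^s}\le C_0}\mathbb P\big[\|Q_n^{\rm res}-Q\|_{L^2(I)}\ge c\,n^{-2s/(2s+d)}\big]\ge\frac14.$$

*Proof.* See Appendix B.4. □

We describe the correction within one fold and drop the index $k$. Let $\hat G$ be the empirical distribution function of the centred residuals $e_i-\bar e$. Let $v_2$ and $v_3$ be the second and third central moments of $\Delta(X)$, given the training fold. Given estimates $\hat v_2,\hat v_3$, set $b=\max\{|\hat v_2|^{1/2},|\hat v_3|^{1/3}\}$ and form
$$\begin{aligned}\hat G(t)&-\frac{\hat v_2}{2b^2}\big\{\hat G(t+b)-2\hat G(t)+\hat G(t-b)\big\}\\&+\frac{\hat v_3}{12b^3}\big\{\hat G(t+2b)-2\hat G(t+b)+2\hat G(t-b)-\hat G(t-2b)\big\}.\end{aligned}\tag{2}$$
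If $b=0$, no correction is made. Let $\hat F_n$ be the average of (2) over the two folds, and define
$$\hat Q_n(u)=\inf\{t:\hat F_n(t)\ge u\}.$$

When $s\ge d/4$, a particularly simple choice is enough. Divide $[0,1]^d$ into $K\asymp n^{2d/(4s+d)}$ equal cubes. Within the fold, regress $Y$ on all piecewise polynomials of degree less than $s$, choosing the constant in $K$ so that there are at most $n/4$ regressors. Let $\hat\sigma^2$ be the residual sum of squares divided by the residual degrees of freedom. Set
$$\hat v_2=\Big(\frac2n\sum_i(e_i-\bar e)^2-\hat\sigma^2\Big)_+,\qquad \hat v_3=0.\tag{3}$$
Then (2) reduces to
$$2\hat G(t)-\tfrac12\big\{\hat G(t+\hat v_2^{1/2})+\hat G(t-\hat v_2^{1/2})\big\}.$$
This requires neither a density estimate nor knowledge of $\beta$. Appendix A.3 gives the choices for $s<d/4$.

## 4 Inferential approximation

### 4.1 Equivalence to an oracle

We first allow arbitrary learners and moment estimators.

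**Assumption 1.** *There are sequences $\delta_n\to0$ and $\gamma_n\to0$, with $\delta_n\ge n^{-1/2}$, such that in each fold:*

1. *$\|\Delta\|_{L^4(\mathbb P_X)}=O_{\mathbb P}(\delta_n)$;*
2. *$\hat v_j=O_{\mathbb P}(\delta_n^j)$ and $\hat v_j-v_j=O_{\mathbb P}(\gamma_n)$ for $j=2,3$.*

Let $Q_n$ and $\bar\varepsilon$ be the empirical quantile function and the mean of the $n$ unobserved errors.

**Proposition 2.** *Over any subset of $\mathcal P$ on which Assumption 1 holds,*
$$\sup_{u\in I}|\hat Q_n(u)-Q_n(u)+\bar\varepsilon|=O_{\mathbb P}(\eta_n),\qquad \eta_n=\sqrt{\frac{\delta_n\log n}{n}}+\gamma_n+\delta_n^{\min\{\beta+1,4\}}.$$

*Proof.* See Appendix A.1. □

The benchmark $Q_n-\bar\varepsilon$ is what a researcher could compute if she knew $m$ up to an additive constant.

### 4.2 Strong approximation

**Theorem 2.** *Let $s\ge d/4$ and use (3). Suppose that the learner satisfies Assumption 1.1 over $\mathcal P$, with $\delta_n^*\le\delta_n\to0$. On a suitable probability space, there are Brownian bridges $\mathbb B_n$ such that*
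$$B_{0,n}(u)=-\frac{\mathbb B_n(u)}{f(Q(u))}+\int_{\mathbb R}\mathbb B_n(F(t))\,dt$$
*satisfies*
$$\sup_{u\in I}\big|\sqrt n(\hat Q_n(u)-Q(u))-B_{0,n}(u)\big|=O_{\mathbb P}(r_n),$$
*where*
$$r_n=\delta_n^{1/2}\log n+\sqrt n\big(\rho_n+\delta_n^{\min\{\beta+1,3\}}\big).$$
*A learner with $\delta_n=\delta_n^*$ exists. With it, $r_n$ vanishes polynomially whenever $s\min\{\beta,2\}>d/2$.*

*Proof.* See Appendix A.2. □

**Remark 1.** Put $M(u)=\mathbb E[\varepsilon\mathbf 1\{\varepsilon\le Q(u)\}]$. The covariance kernel of $B_{0,n}$ is
$$Q'(u)Q'(v)(u\wedge v-uv)+Q'(u)M(u)+Q'(v)M(v)+\mathbb E\varepsilon^2.$$
The last three terms are absent for directly observed data. Standard errors must therefore be adjusted even when the learner is very accurate.

## 5 Application to quantile mixtures

Theorem 2 verifies Assumption 1 of Alvarez and Orestes (2023) with fixed trimming interval $I$. Their results can thus be applied to $\hat Q_n$ under their remaining conditions. Conversely, that assumption with bounded $r_n$ implies root-$n$ convergence in $L^2(I)$. By Corollary 1, no estimator satisfies it uniformly over $\mathcal P$ when $s\min\{\beta,2\}<d/2$. This includes sieve estimators.

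A correctly specified finite mixture can do better. Let
$$J(u)=\big(1,(-\log u)^{-\xi_1},\dots,(-\log u)^{-\xi_p}\big)^\top,\qquad Q_\theta=\theta^\top J,$$
with known, distinct shapes $\xi_l\in(0,1/2)$. When the weights on the nonconstant terms are positive, let $f_\theta$ be the corresponding density and put
$$A_{j,\theta}=(f_\theta^{(j)}/f_\theta)\circ Q_\theta.$$
Fix an integer $q\ge2$. Appendix C shows that the entries of $J$ and $A_{1,\theta},\dots,A_{q-2,\theta}$ are linearly independent on $I$. Hence there is a unique vector $w_\theta$ of functions in their span such that
$$\int_Iw_\theta J^\top=\mathrm{Id},\qquad \int_Iw_\theta A_{j,\theta}=0\quad(1\le j\le q-2).$$
Let $\bar G$ be the average of $\hat G$ over the folds, and define
$$\Psi_n(\theta)=\int_Iw_\theta(u)\{\bar G(Q_\theta(u))-u\}Q_\theta'(u)\,du.$$

**Proposition 3.** *Fix a law satisfying (1) with $Q=Q_{\theta_0}$, where the weights on the nonconstant terms are positive. Suppose that $\|\Delta_k\|_{L^q(\mathbb P_X)}=o_{\mathbb P}(n^{-1/(2q)})$ for $k=1,2$. With probability tending to one, the iteration $\theta\mapsto\theta-\Psi_n(\theta)$, started at a consistent estimator, converges to a limit $\hat\theta_n$. Moreover, $\sqrt n(\hat\theta_n-\theta_0)$ converges in distribution to the centred normal law of $\int_Iw_{\theta_0}B_{0,n}$.*

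*Proof.* See Appendix C. □

No smoothness of $m$ is assumed. Least squares of the residual quantiles on $J$ over $I$ gives a consistent start. The construction uses the idea of higher-order orthogonality (Mackey et al., 2018). It is close to the treatment of small measurement errors in Evdokimov and Zeleneev (2023).

## 6 Conclusion

In model (1), with the conditions of Definition 2, root-$n$ estimation of interior error quantiles is governed by the product $s\min\{\beta,2\}$. Strictly above $d/2$, a variance correction restores a Gaussian approximation. Below $d/2$, no procedure does so uniformly.

We have not closed the logarithmic gap in the third term of Theorem 1, nor settled Gaussian approximation on the boundary. We also leave open the case $\beta<1$, quantile levels drifting into the tails, and the exact rate under an unknown design when $1<s<d/4$.

# Appendices

## A Upper bounds

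### A.1 Proof of Proposition 2

Fix a fold and condition on its training sample. We may assume $\|\Delta\|_{L^4(\mathbb P_X)}\le C\delta_n$. Let $\mu=\mathbb E\Delta(X)$ and $\Delta^\circ=\Delta(X)-\mu$. Let $G$ and $G_n$ be the population and empirical distribution functions of $e$. Let $F_{n,k}$ and $\bar\varepsilon_k$ be the empirical distribution function and mean of the errors in the fold. Chebyshev's inequality gives
$$\bar e-\mu=\bar\varepsilon_k+O_{\mathbb P}(\delta_nn^{-1/2}).$$
Also, $\bar e$ and $b$ are $O_{\mathbb P}(\delta_n)$.

Expression (2) equals $\sum_{j=-2}^2\omega_jG_n(t+\bar e+jb)$. The weights $\omega_j$ are bounded by an absolute constant and satisfy
$$\sum\omega_j=1,\quad\sum\omega_jjb=0,\quad\sum\omega_j(jb)^2=-\hat v_2,\quad\sum\omega_j(jb)^3=\hat v_3.$$

*Bias.* For $l=0,1,2,3$, the sums $\sum_j\omega_j\mathbb E(jb-\Delta^\circ)^l$ equal $1$, $0$, $v_2-\hat v_2$ and $\hat v_3-v_3$. Here the expectation is over $\Delta^\circ$ only. Put $a=\min\{\beta+1,4\}$. The Taylor expansion of $F(t+x)$ to order $\lceil a\rceil-1$ has remainder at most $C|x|^a$. Hence, uniformly in $t$,
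$$\sum_j\omega_j\mathbb EF(t+jb-\Delta^\circ)=F(t)+O_{\mathbb P}(\gamma_n+\delta_n^a).$$
Since $G(t)=\mathbb EF(t-\mu-\Delta^\circ)$, it follows that
$$\sum_j\omega_jG(t+\bar e+jb)=F(t+\bar\varepsilon_k)+O_{\mathbb P}(\eta_n).\tag{4}$$

*Fluctuation.* For $|y|\le C\delta_n$, the function $\mathbf 1\{e\le t+y\}-\mathbf 1\{\varepsilon\le t\}$ has second moment at most $\|f\|_\infty\mathbb E|\Delta(X)-y|=O(\delta_n)$. Round the two thresholds to the $1/n$-quantile grids of the continuous functions $G$ and $F$. This covers the class by $O(n^2)$ brackets of $L^1$ size $O(1/n)$. Bernstein's inequality and a union bound give
$$\sup_{t,\ |y|\le C\delta_n}\big|(G_n-G)(t+y)-(F_{n,k}-F)(t)\big|=O_{\mathbb P}\Big(\sqrt{\delta_n\log n/n}\Big).\tag{5}$$

By (4) and (5), expression (2) equals
$$F(t+\bar\varepsilon_k)+(F_{n,k}-F)(t+\bar\varepsilon)+O_{\mathbb P}(\eta_n).$$
Because $f$ is Lipschitz, the average of $F(t+\bar\varepsilon_k)$ over the folds is $F(t+\bar\varepsilon)+O_{\mathbb P}(1/n)$. Thus, with $F_n$ the empirical distribution function of all the errors,
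$$\sup_t|\hat F_n(t)-F_n(t+\bar\varepsilon)|=O_{\mathbb P}(\eta_n).$$

*Inversion.* If this supremum is at most $\eta$, then
$$Q_n(u-\eta)\le\hat Q_n(u)+\bar\varepsilon\le Q_n(u+\eta).$$
Write $Q_n=Q\circ U_n$, where $U_n$ is a uniform empirical quantile function. For $\eta\ge\log n/n$, Bernstein's inequality gives $\sup_u\{U_n(u+\eta)-U_n(u-\eta)\}=O_{\mathbb P}(\eta)$. Since $Q$ is Lipschitz on $I_+$, the result follows. □

### A.2 Proof of Theorem 2

*A learner with rate $\delta_n^*$, for any $s>0$.* Fit polynomials of degree less than $s$ by least squares on each of $K_1\asymp n^{d/(2s+d)}$ dyadic cubes. The expected number of observations per cube is of order $(\delta_n^*)^{-2}$, a power of $n$. By Bernstein's inequality, with probability tending to one, the Gram matrices in rescaled coordinates all have eigenvalues of that order.

On this event, the largest error on a cube is at most $C\delta_n^*$ plus a noise term with conditional fourth moment $O((\delta_n^*)^4)$. Replace the fit by zero on any cube where its absolute value exceeds $C_0+1$. This multiplies the largest error there by at most $C_0$. Consequently,
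$$\|\Delta\|_{L^4(\mathbb P_X)}=O_{\mathbb P}(\delta_n^*),\qquad\|\Delta\|_\infty\le C.\tag{6}$$

*The variance correction.* Let $n'=n/2$. Let $H$ be the projection matrix defining $\hat\sigma^2$, and let $h\le n'/2$ be its rank. In vector notation,
$$\hat\sigma^2-\frac{\varepsilon^\top\varepsilon}{n'}=\frac{\varepsilon^\top(\frac h{n'}\mathrm{Id}-H)\varepsilon+2m^\top(\mathrm{Id}-H)\varepsilon+\|(\mathrm{Id}-H)m\|^2}{n'-h}.$$
The first matrix has trace zero and squared Frobenius norm at most $h\le CK$. Taylor's theorem gives $\|(\mathrm{Id}-H)m\|^2\le CnK^{-2s/d}$. Conditioning on the covariates, the display is therefore
$$O_{\mathbb P}\big(K^{1/2}n^{-1}+K^{-s/d}n^{-1/2}+K^{-2s/d}\big)=O_{\mathbb P}(\rho_n).$$
The sample variance of the residuals equals $\varepsilon^\top\varepsilon/n'+v_2+O_{\mathbb P}(\delta_nn^{-1/2})$. Hence
$$\hat v_2-v_2=O_{\mathbb P}(\rho_n+\delta_nn^{-1/2}),$$
which is $O_{\mathbb P}(\delta_n^2)$. Also, $v_3=O_{\mathbb P}(\delta_n^3)$. Assumption 1 thus holds with
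$$\gamma_n=\rho_n+\delta_nn^{-1/2}+\delta_n^3.\tag{7}$$

*Coupling.* Let $\alpha_n$ be the uniform empirical process of the $F(\varepsilon_i)$. Komlós et al. (1975) construct bridges with
$$\sup|\alpha_n-\mathbb B_n|=O_{\mathbb P}(n^{-1/2}\log n).$$
By Kiefer (1970),
$$\sup_u|\sqrt n(U_n(u)-u)+\alpha_n(u)|=O_{\mathbb P}(n^{-1/4}\log n).$$
As $Q'$ is Lipschitz on $I_+$, we obtain $\sqrt n(Q_n-Q)=-Q'\mathbb B_n+O_{\mathbb P}(n^{-1/4}\log n)$ uniformly on $I$.

Next, $-\sqrt n\,\bar\varepsilon=\int\alpha_n(F(t))\,dt$. Replacing $\alpha_n$ by $\mathbb B_n$ on $|t|\le n^{1/4}$ costs $O_{\mathbb P}(n^{-1/4}\log n)$. Outside this range, both integrands have expected absolute value at most $\{F(t)(1-F(t))\}^{1/2}\le Ct^{-2}$, so the tails contribute $O_{\mathbb P}(n^{-1/4})$. Proposition 2, (7) and $n^{-1/4}\le\delta_n^{1/2}$ complete the proof. □

### A.3 Proof of Theorem 1(a)

Use the learner in (6), and note that $\sup_I|Q_n-\bar\varepsilon-Q|=O_{\mathbb P}(n^{-1/2})$. If $s\ge d/4$, then $(\delta_n^*)^3\le n^{-1/2}$, and the claim follows from Proposition 2 and (7).

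Let $s<d/4$, so that $n^{-1/2}\le\rho_n$ and $(\delta_n^*)^4\le\rho_n\le(\delta_n^*)^3$. By Proposition 2, it suffices to estimate $v_2$ and $v_3$ at rate $\rho_n$. Use dyadic grids with
$$K_2\asymp n^{2d/(4s+d)},\qquad K_3\asymp(nK_2)^{1/2}$$
cubes. Both numbers are at least of order $n$. Direct calculation gives
$$\frac{K_j^{j-1}}{n^j}\asymp\rho_n^2,\qquad K_2^{-2s/d}\asymp\rho_n,\qquad K_3^{-3s/d}\lesssim\delta_n^*K_3^{-2s/d}\lesssim\rho_n.\tag{8}$$

*Case $s\le1$, unknown design.* For $j=2,3$, take the first $j$ observations in each cube of the $K_j$-grid that contains at least $j$. The expected number of such cubes is of order $n^j/K_j^{j-1}\asymp\rho_n^{-2}$. Their indicators are negatively correlated, so the actual number has the same order with probability tending to one.

Average $(Y_1-Y_2)^2/2$ over the pairs, and $\frac32\sum_{i=1}^3(Y_i-\bar Y)^3$ over the triples. Given the covariates, the terms in each average are independent and have bounded variance. Their means are $\mathbb E\varepsilon^j+O(K_j^{-js/d})$. For triples, the term linear in $m$ vanishes because $\sum_i(m(X_i)-\bar m)=0$.

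By (8), we have estimated $\mathbb E\varepsilon^j$ at rate $\rho_n$. Second and third central moments add under independence. Subtracting these estimates from the sample central moments of the residuals gives the required $\hat v_j$.

*Case of a uniform design.* We use projection U-statistics, as in Kerkyacharian and Picard (1996). Let $k_K$ be the kernel of the $L^2$ projection onto piecewise polynomials of degree less than $s$ on the $K$-grid. It is bounded by $CK$ and vanishes unless its arguments share a cube.

Write $\Delta=\Delta_K+R$, where $\Delta_K$ is the projection. Since $\hat m$ lies in the range of the projection, $\|R\|_\infty\le CK^{-s/d}$. Consider the U-statistics with kernels
$$e_1e_2k_{K_2}(X_1,X_2)$$
and, with $k=k_{K_3}$,
$$e_1e_2e_3\Big\{3k(X_1,X_3)k(X_2,X_3)-2\int\prod_{i=1}^3k(X_i,x)\,dx\Big\}.$$
Their means are, respectively,
$$\int\Delta^2-\int R^2\qquad\text{and}\qquad\int\Delta^3-\int(3\Delta_KR^2+R^3).$$
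By (6) and (8), both biases are $O_{\mathbb P}(\rho_n)$.

The kernel of order $j$ is at most $CK^{j-1}\prod|e_i|$ in absolute value, and vanishes unless all arguments share a cube. Since $\mathbb E[e^2\mid X]\le C$, its conditional expectation given $l$ arguments has second moment $O(K^{l-1})$. Hoeffding's variance formula gives a variance of order $\sum_{l=1}^jK_j^{l-1}/n^l\lesssim\rho_n^2$. Finally, $\bar e$ estimates $\int\Delta$ at rate $n^{-1/2}$. Converting raw moments into central moments gives $\hat v_2$ and $\hat v_3$. □

## B Lower bounds

For Theorem 1(b), it suffices to treat the three terms separately. In each case we give two error laws $F_0,F_1$, both converging uniformly to $\Phi$, each paired with a prior on $m$. The resulting laws of the data are within $1/2$ in total variation. Any estimator then errs by at least half the distance between the two quantile functions, with probability at least $1/4$, at some parameter value.

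Fix a compact interval $T$ of positive length with $\Phi(T)$ in the interior of $I$. Comparing areas between graphs gives, for large $n$,
$$\|Q_0-Q_1\|_{L^2(I)}\ge\int_T|F_0-F_1|.\tag{9}$$

### B.1 The first two terms

For the term $n^{-1/2}$, take $m=0$ and compare $N(0,1)$ with $N(0,1+cn^{-1/2})$.

For the term $\rho_n$, let $1/h$ be an integer of order $n^{2/(4s+d)}$ and put $a=ch^s$. Let $\chi$ be smooth, equal to one on $[0,1]^d$, and supported in $(-1/2,3/2)^d$. With $U_z$ independent and uniform on $[0,2\pi]$, define
$$m(x)=a\cos\Big(\sum_{z\in\mathbb Z^d}U_z\chi(x/h-z)\Big).$$
For small $c$, $\|m\|_{C^s}\le C_0$. At every $x$, some $U_z$ enters with coefficient one. Hence $m(x)$ has the law of $a\cos U_0$.

Compare this prior and standard normal errors with the model in which $m=0$ and the error density is $g(y)=\mathbb E\phi(y-a\cos U_0)$. The two error distribution functions differ by $a^2\phi'/4+O(a^4)$. The right side of (9) is therefore of order $a^2\asymp\rho_n$.

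Put
$$\kappa(u,v)=\int\frac{\phi(y-u)\phi(y-v)}{g(y)}\,dy-1.$$
Cauchy–Schwarz and convexity of the $\chi^2$ divergence give $|\kappa(u,v)|\le e^{4a^2}-1$ for $|u|,|v|\le a$. Moreover, $\mathbb E\kappa(m(x),v)=0$. If $m'$ is an independent copy of $m$, the $\chi^2$ divergence of the mixture from the second model is
$$\mathbb E(1+S)^n-1\le\mathbb Ee^{nS}-1,\qquad S=\int\kappa(m(x),m'(x))\,dx.$$

Split $S$ over the cubes $h(z+[0,1]^d)$. The pieces have mean zero and are bounded by $Ca^2h^d$. Pieces whose indices agree modulo 3 are independent. Hölder's inequality over the $3^d$ classes and Hoeffding's lemma give
$$\mathbb Ee^{nS}\le\exp(Cn^2a^4h^d).$$
This is at most 2 for small $c$, so the total variation distance is at most $1/2$. □

### B.2 A zero-free lemma

The following is a standard cluster expansion estimate (see Dobrushin, 1996). We prove it in the form needed.

**Lemma 1.** *Let $(W_c)$ be complex random variables indexed by a finite graph with degrees at most $D$, where $D\ge2$. Suppose that families indexed by disjoint, nonadjacent vertex sets are independent, and that $|W_c-1|\le(3D^22^{D+1})^{-1}$. Put $Z(\Lambda)=\mathbb E\prod_{c\in\Lambda}W_c$. Then $Z(\Lambda)\ne0$ for every $\Lambda$, and*
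$$\big|Z(\Lambda\cup\{c\})/Z(\Lambda)-1\big|\le1/2\qquad(c\notin\Lambda).$$

*Proof.* We use induction on $|\Lambda|$. Expand the product in the variables $W-1$. Group the terms that contain $c$ according to the connected component $\Gamma$ of $c$. Writing $\bar\Gamma$ for $\Gamma$ together with its neighbours,
$$Z(\Lambda\cup\{c\})-Z(\Lambda)=\sum_\Gamma\mathbb E\Big[\prod_{c'\in\Gamma}(W_{c'}-1)\Big]Z(\Lambda\setminus\bar\Gamma).$$
By induction, $|Z(\Lambda\setminus\bar\Gamma)|\le2^{(D+1)|\Gamma|}|Z(\Lambda)|$. There are at most $D^{2t}$ connected sets of size $t$ containing $c$, since each is traced by a walk around a spanning tree. The sum is thus at most $|Z(\Lambda)|\sum_{t\ge1}3^{-t}=|Z(\Lambda)|/2$ in modulus. □

### B.3 The third term

**Step 1: construction.** Put
$$\ell=\log n,\qquad L=\lceil2\ell\rceil,\qquad M=dL+1,\qquad N=\lceil4L(2s+d)/s\rceil.$$
Choose $h$ with $1/h$ an integer and $nh^{2s+d}\asymp\ell^{-6}$. Define
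$$A=h^s,\qquad k=nh^d,\qquad\lambda=\ell^{s+3}/A,\qquad\alpha=\lambda^{-\beta}/\ell.$$
Then $kA^2\asymp\ell^{-6}$ and $\lambda\ge1/\delta_n^*$ for large $n$. Since $\beta\ge1$, we also have $\alpha\le A$.

The two error densities are
$$f_\pm(y)=\phi(y)(1\pm\alpha\cos\lambda y)/c_\pm,\qquad c_\pm=1\pm\alpha e^{-\lambda^2/2}.$$
They are symmetric and satisfy $\|f_\pm-\phi\|_{C^\beta}=O(1/\ell)$, so they are admissible. Integration by parts gives
$$F_+(t)-F_-(t)=2\alpha\lambda^{-1}\phi(t)\sin\lambda t+O(\alpha\lambda^{-2}).$$
The right side of (9) is therefore at least $c\alpha/\lambda\ge c(\delta_n^*)^{\beta+1}\ell^{-C}$.

Both hypotheses use the same prior on $m$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth and supported in $(0,1)^d$. Take it equal to one on $[\frac1{2M},1-\frac1{2M}]^d$, with derivatives of order $j$ bounded by $C_jM^j$. For a *layer* $a\in\{0,\dots,M-1\}$ and $z\in\mathbb Z^d$, define
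$$\chi_{a,z}(x)=\chi\big(x/h-z-(a/M)\mathbf 1\big).$$
Set
$$m_\theta=\sum_{a,z}\theta_{a,z}\chi_{a,z},\qquad\theta_{a,z}=\frac\pi\lambda\Big(b_{a,z}-\frac N2\Big),$$
where the $b_{a,z}$ are independent Binomial$(N,1/2)$ variables. Bumps within a layer have disjoint supports. Hence, for large $n$,
$$\|m_\theta\|_\infty\le CMN/\lambda\le A,\qquad\|m_\theta\|_{C^s}\le C(MN/\lambda)(M/h)^s=O(1/\ell).$$

The layers have the following property:

> (★) For any $L$ points, there is a layer in which, at each of these points, one bump equals one and all the others vanish.

Indeed, each coordinate of $x/h$ is at distance less than $1/(2M)$ from $\mathbb Z+a/M$ for at most one $a$. So $L$ points rule out at most $dL<M$ layers.

Write $m_i=m_\theta(X_i)$ and define
$$1+g_i^\pm(\theta)=e^{m_iY_i-m_i^2/2}\{1\pm\alpha\cos\lambda(Y_i-m_i)\},$$
$$Z_\pm(\zeta)=\mathbb E_\theta\prod_{i=1}^n\{1+\zeta g_i^\pm(\theta)\}.$$
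Let $P_\pm$ be the two marginal laws of the data. Their densities with respect to the model $m=0$, $f=\phi$ are $c_\pm^{-n}Z_\pm(1)$. Since $c_\pm^n\to1$, it suffices to show that $Z_-(1)/Z_+(1)\to1$ in $P_+$-probability. The total variation distance, which equals $\mathbb E_{P_+}(1-dP_-/dP_+)_+$, then tends to zero.

**Step 2: a zero-free disc.** Call the cubes of layer zero in $[0,1]^d$ *cells*. With $P_+$-probability tending to one, $\max_i|Y_i|\le\ell$ and every cell contains at most $2k$ observations. When $|Y_i|\le\ell$, we have $|g_i^\pm|\le CA\ell$.

Condition on the covariates and on the true value $\theta^*$. Under standard normal $Y_i$, the variable $g_i^\pm(\theta)$ has mean $c_\pm-1$ and second moment $O(A^2)$. The actual density of $Y_i$ relative to the standard normal is $\{1+g_i^+(\theta^*)\}/c_+$. By Cauchy–Schwarz,
$$\mathbb E\big[g_i^\pm(\theta)\mathbf 1\{|Y_i|\le\ell\}\big]=O(A^2).$$
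For a fixed cell $c$ with at most $2k$ observations and fixed $\theta$, Hoeffding's inequality now gives
$$\Big|\sum_{X_i\in c}g_i^\pm(\theta)\mathbf 1\{|Y_i|\le\ell\}\Big|\le C(kA^2+\sqrt kA\ell^2)=O(1/\ell),$$
except with probability $2e^{-\ell^2}$.

A cell meets at most $2^dM$ bumps, so only $(N+1)^{2^dM}=e^{O(\ell\log\ell)}$ configurations of $\theta$ matter for it. There are at most $n$ cells. By a union bound, with probability tending to one, the estimate holds for all cells, all $\theta$ and both signs. We work on these events from now on.

We also have $\sum_{X_i\in c}|g_i^\pm|^2\le CkA^2\ell^2=o(1)$. Therefore
$$W_c=\prod_{X_i\in c}\{1+\zeta g_i^\pm(\theta)\}=1+o(1)$$
uniformly in $c$, $\theta$ and complex $|\zeta|\le2$.

Hold the data fixed and regard $W_c$ as a function of the random $\theta$. Cells that do not touch share no bump. Lemma 1 thus applies with $D=3^d-1$. It writes $Z_\pm(\zeta)$ as a product of at most $n$ analytic factors, each within $1/2$ of one. Summing their principal logarithms gives
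$$\log Z_\pm(\zeta)=\sum_{j\ge1}a_j^\pm\zeta^j,\qquad|\log Z_\pm(\zeta)|\le n\quad(|\zeta|\le2).$$
By Cauchy's estimate,
$$|a_j^\pm|\le n2^{-j}.\tag{10}$$

**Step 3: no $L$ observations reveal the sign.** We claim that, for every index set $S$ with $|S|\le L$,
$$\Big|\mathbb E_\theta\prod_{i\in S}(1+g_i^+)-\mathbb E_\theta\prod_{i\in S}(1+g_i^-)\Big|\le\tau,\qquad\tau=C2^Ln^{-2L}.\tag{11}$$

Expand both products and write the cosines as exponentials. Terms with an even number of cosines cancel. What remains is a linear combination, with total absolute weight at most $2^{L+1}$, of terms
$$\mathbb E_\theta\Big[H\exp\Big(\mathrm i\lambda\sum_{i\in S'}\sigma_i(Y_i-m_i)\Big)\Big],\qquad H=\prod_{i\in S}e^{m_iY_i-m_i^2/2},$$
where $S'\subset S$ has odd size and $\sigma_i=\pm1$.

Apply (★) to the points indexed by $S$. In the layer it provides, some bump $(a,z)$ equals one at an odd number of the points indexed by $S'$. Condition on all coefficients except $t=\theta_{a,z}$. For $i\in S$, $m_i$ is then either a constant or a constant plus $t$.

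The oscillating factor is a unimodular constant times $e^{-\mathrm i\lambda jt}$ with $j$ odd. It is thus a unimodular constant times $(-1)^{b_{a,z}}$. The conditional expectation is consequently an $N$th finite difference of $H$ with step $\pi/\lambda$, divided by $2^N$. Its modulus is at most
$$(\pi/2\lambda)^N\sup|H^{(N)}(t)|,$$
where the supremum is over $|t|\le\pi N/(2\lambda)$.

For complex $t$ within $\ell^{-2}$ of this interval, $|m_i|\le2\ell^{-2}$. As $|Y_i|\le\ell$ and $|S|\le L$, we have $|H(t)|\le C$ there. Cauchy's estimate gives $|H^{(N)}|\le C(N\ell^2)^N$. Each term is therefore at most
$$C\Big(\frac{\pi N\ell^2}{2\lambda}\Big)^N\le C(\delta_n^*)^{N/2}\le Cn^{-2L}$$
for large $n$. This proves (11).

**Step 4: comparison.** Let $T_\pm$ be the Taylor polynomials of $Z_\pm$ of degree $L$. Their $j$th coefficients are $\sum_{|S|=j}\mathbb E_\theta\prod_{i\in S}g_i^\pm$, which are at most $n^j$ in modulus. Writing $g_i=(1+g_i)-1$ and using (11), the two coefficients differ by at most $(2n)^j\tau$.

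On $|\zeta|\le1/(8n)$, it follows that $|T_\pm-1|\le1/7$ and $|T_+-T_-|\le\tau/3$. Hence $|\log T_+-\log T_-|\le\tau$. The first $L$ Taylor coefficients of $\log T_\pm$ are those of $\log Z_\pm$, so
$$|a_j^+-a_j^-|\le\tau(8n)^j\qquad(j\le L).$$
Using (10) for $j>L$,
$$|\log Z_+(1)-\log Z_-(1)|\le L\tau(8n)^L+2n2^{-L}\le CL(16/n)^L+2n^{1-2\log2}\to0.$$
This completes the proof of Theorem 1(b). □

### B.4 Proof of Proposition 1

Define a semi-distance by
$$\varrho(g,g')^2=\inf_{x_0\in\mathbb R}\int\min\{(g-g'-x_0)^2,1\}.$$
Take the usual Varshamov–Gilbert family of sums of disjoint bumps, with width $n^{-1/(2s+d)}$ and height $c\delta_n^*$. Let each bump vanish on half of its cube. Subtracting a constant then reduces their $L^2$ separation by at most a constant factor, so they are $c'\delta_n^*$-separated in $\varrho$. Their Kullback–Leibler divergences are a small multiple of the logarithm of their number. By Fano's inequality (Tsybakov, 2009, Chapter 2), for any learner and all large $n$ there is an admissible $m$ for which
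$$\mathbb P[\varrho(\hat m_1,m)\ge c'\delta_n^*/2]\ge1/2.$$
Work on this event.

Let $V$ be drawn from the equal mixture of the laws of $\Delta_1(X)$ and $\Delta_2(X)$, and put $G(t)=\mathbb E\Phi(t-V)$. The function $\mathcal I=\phi\circ\Phi^{-1}$ satisfies $\mathcal I''=-1/\mathcal I\le-2$. If $G(t)=u\in I$, then
$$G'(t)=\mathbb E\,\mathcal I(\Phi(t-V))\le\mathcal I(u)-\mathbb E\{\Phi(t-V)-u\}^2\le\mathcal I(u)-c(\delta_n^*)^2.$$
The last step uses $\{\Phi(x)-u\}^2\ge c\min\{(x-\Phi^{-1}(u))^2,1\}$. Thus $G^{-1}-\Phi^{-1}$ has derivative at least $c(\delta_n^*)^2$ on $I$.

The Dvoretzky–Kiefer–Wolfowitz inequality, applied within each fold, gives
$$G^{-1}(u-\eta)\le Q_n^{\rm res}(u)\le G^{-1}(u+\eta),\qquad\eta=O_{\mathbb P}(n^{-1/2}).$$
So, for all $u$ in the first third of $I$ and $v$ in the last third,
$$(Q_n^{\rm res}-Q)(v)-(Q_n^{\rm res}-Q)(u)\ge c(\delta_n^*)^2-O_{\mathbb P}(n^{-1/2}).$$
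When $s<d/2$, the first term dominates, which gives the $L^2$ bound. □

## C Proof of Proposition 3

*Linear independence.* With $A_{0,\theta}=1$, we have $A_{j+1,\theta}=(A_{j,\theta}/Q_\theta')'$. Put $\xi=\max_l\xi_l$. As $v=1-u\to0$ in a complex sector around the positive axis, $Q_\theta'\sim cv^{-\xi-1}$ with $c>0$. Such asymptotics may be differentiated in smaller sectors. By induction, $A_{j,\theta}\sim c_jv^{j\xi}$ with $c_j\ne0$.

The entries of $J$ have orders $1$ and $v^{-\xi_l}$, so all the orders are distinct. The functions are real analytic on $(0,1)$, and hence linearly independent on $I$. It follows that $w_\theta$ is well defined and smooth in $\theta$.

*Expansion at $\theta_0$.* The density $f$ is bounded, so (5) holds with $\delta_n=n^{-1/(2q)}$. Using the notation of Appendix A.1, put $x=\bar e-\mu=\bar\varepsilon_k+o_{\mathbb P}(n^{-1/2})$. Uniformly in $t$,
$$\hat G(t)=\mathbb EF(t+x-\Delta^\circ)+(F_{n,k}-F)(t)+o_{\mathbb P}(n^{-1/2}).$$
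In particular, $\|\bar G-F\|_\infty=o_{\mathbb P}(1)$.

The function $F$ is bounded, and is smooth near $Q(I)$. For $t\in Q(I)$, Taylor's theorem gives
$$\mathbb EF(t+x-\Delta^\circ)=F(t)+xf(t)+\sum_{j=2}^{q-1}\frac{\mathbb E(x-\Delta^\circ)^j}{j!}f^{(j-1)}(t)+O(\mathbb E|x-\Delta^\circ|^q).$$
The remainder is $o_{\mathbb P}(n^{-1/2})$. The sum contributes nothing to $\Psi_n(\theta_0)$, because $f^{(j)}(Q)Q'=A_{j,\theta_0}$. Therefore
$$\Psi_n(\theta_0)=\int_Iw_{\theta_0}(u)\big[\{F_n(Q(u))-u\}Q'(u)+\bar\varepsilon\big]du+o_{\mathbb P}(n^{-1/2}).$$
Since $\xi<1/2$, the error has finite variance. By the central limit theorem, $-\sqrt n\Psi_n(\theta_0)$ has the stated limit.

*Contraction.* Let $\Psi$ be $\Psi_n$ with $F$ in place of $\bar G$. It is smooth near $\theta_0$, vanishes at $\theta_0$, and has derivative $\mathrm{Id}$ there. With $F_\theta=Q_\theta^{-1}$,
$$\Psi_n(\theta)-\Psi(\theta)=\int(w_\theta\mathbf 1_I)(F_\theta(t))\,(\bar G-F)(t)\,dt.$$
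The first factor is Lipschitz in $\theta$ as an element of $L^1(\mathbb R)$. So, near $\theta_0$, both the size and the Lipschitz constant of $\Psi_n-\Psi$ are $o_{\mathbb P}(1)$.

With probability tending to one, $\theta\mapsto\theta-\Psi_n(\theta)$ is thus a $1/2$-contraction of a fixed small ball around $\theta_0$ into itself. Its fixed point satisfies $\|\hat\theta_n-\theta_0\|\le2\|\Psi_n(\theta_0)\|=O_{\mathbb P}(n^{-1/2})$. Expanding $\Psi_n(\hat\theta_n)=0$ gives
$$\hat\theta_n-\theta_0=-\Psi_n(\theta_0)+o_{\mathbb P}(n^{-1/2}),$$
which proves the claim. □
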